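# A martingale formula for the rate function of suprema of bounded empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be the supremum of an empirical process built on $n$ independent random variables and a countable class of centered functions bounded by 1. We bound $\log\mathbb E[e^{tZ}]$ above and below, for $t$ of either sign, by one variational formula over martingales with values in the convex hull of the class. For $|t|\le1$ the error is $O(t^2\,\mathbb E[Z])$, and this order is optimal. For $x\gg\log n$, a second formula gives the upper and lower quantiles of order $e^{-x}$, up to a factor $1+o(1)$ on $x$ and an additive term $O(\sqrt{x\,\mathbb E[Z]}+x)$. Neither formula needs a complexity assumption. As an application, for identically distributed variables and $\mathbb E[Z]$ negligible compared with the weak variance, we characterize the classes for which the Talagrand–Bousquet bound on the log-Laplace transform is asymptotically exact for moderate deviations on the right.

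**Keywords:** concentration inequality, empirical process, rate function, variational formula, martingale method.

## 1 Introduction

Consider independent random variables $X_1,\dots,X_n$ with laws $\mu_1,\dots,\mu_n$ on a measurable space $\mathcal X$. Let $\mathscr F$ be a nonempty countable class of measurable functions $f:\mathcal X\to[-1,1]$ with $\mu_k(f)=0$ for every $k$. Set

$$S(f):=\sum_{k=1}^nf(X_k),\qquad Z:=\sup_{f\in\mathscr F}S(f),\qquad m:=\mathbb E[Z],\qquad V:=\sup_{f\in\mathscr F}\operatorname{Var}S(f).\tag{1.1}$$

Functions depending on $k$ are covered by replacing $X_k$ with $(k,X_k)$. Our aim is to identify the rate function of the deviations of $Z$ from $m$.

Talagrand's inequality [19] was sharpened by Ledoux [11], Massart [14], Rio [17], Bousquet [4], and Klein and Rio [10]. When the $X_k$ have a common law $P$, Bousquet's version reads

$$\log\mathbb E[e^{t(Z-m)}]\le(V+2m)(e^t-1-t)\quad\text{for }t\ge0.\tag{1.2}$$

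In the same setting, Marchina [12] proves a deviation inequality whose rate function is the Legendre transform of $\ell_{\mathscr F}(t):=\sup_f\log P(e^{tf})$. His corrective term is $o(n)$ for Glivenko–Cantelli classes.

The sharpness of these results is established by keeping a single function of the class, which gives

$$\log\mathbb E[e^{t(Z-m)}]\ge n\ell_{\mathscr F}(t)-tm.\tag{1.3}$$

This matches the upper bounds only for deviations much larger than $m$. For deviations of order $m$ or smaller, $\ell_{\mathscr F}$ does not in general give the right rate (Example 3.7). Yet this is the range needed to prove that $Z\le(1+\varepsilon)m$ with high probability. When $0\in\mathscr F$, it also contains every deviation on the left (compare [12, Remark 3.5]).

We show that the single function in (1.3) has to be replaced by a martingale. Let $\varphi$ be an element of the convex hull of $\mathscr F$ chosen in view of the whole sample, and let $\varphi_k$ be its conditional expectation given $X_1,\dots,X_{k-1}$. Theorem 3.1 implies that, for $0<|t|\le1$,

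$$\frac1t\log\mathbb E[e^{tZ}]=\sup_\varphi\ \mathbb E\Big[S(\varphi)+\frac1t\sum_{k=1}^n\log\mu_k(e^{t\varphi_k})\Big]+O(|t|m),\tag{1.4}$$

with a universal constant. Thus the log-Laplace transform is determined, from above and from below, to within the size of the contribution of $2m$ to (1.2).

The rate function on the right need not be convex, so the Laplace transform does not determine it. Theorem 3.2 therefore treats both tails directly, at the price of a term in $\log n$ in the exponent. Theorem 3.5 describes the cases of asymptotic equality in (1.2) for moderate deviations when $m=o(V)$.

For convex functions of a Gaussian vector, the analogue of (1.4) is an identity, which follows from the formula of Boué and Dupuis [3] and Borell [1] by convex duality. Martingale representations of this kind are used for spin glasses by Mourrat [15], and by H.-B. Chen, Guionnet, Ko, Lacroix-A-Chez-Toine and Mourrat [5], who obtain the upper large deviations of the ground state energy. W.-K. Chen [6] uses the Boué–Dupuis formula at negative arguments. To our knowledge, these are the closest earlier results.

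The Gaussian arguments rest on Girsanov's theorem, by which a change of measure amounts to a drift. No such identity holds for empirical processes. Our main step, Proposition 5.2, shows that changes of measure and drifts can nevertheless be exchanged inside an expected supremum, in both directions and with a dimension-free error. Its proof uses sequential couplings in the spirit of Marton [13]. The representation of Laplace transforms by conditional entropies is classical [9].

Section 2 introduces the notation, and Section 3 contains the main results. Section 4 evaluates the formulas in two regimes. All proofs are in Section 5.

## 2 Notation and preliminary results

We write $X=(X_1,\dots,X_n)$, and $\mathbb E_k$ for the conditional expectation given $X_1,\dots,X_k$. For $y\in\mathcal X^n$, put $S_y(f):=\sum_kf(y_k)$ and $Z(y):=\sup_fS_y(f)$. We set $b(u):=e^u-1-u$ and denote relative entropy by $H(\cdot\mid\cdot)$.

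**Notation 2.1.** For $g:\mathcal X\to[-1,1]$ with $\mu_k(g)=0$, $t\in\mathbb R$ and $u\ge0$, let

$$\ell_{k,g}(t):=\log\mu_k(e^{tg}),\qquad\ell_{k,g}^{*-1}(u):=\inf_{t>0}\frac{\ell_{k,g}(t)+u}{t}.\tag{2.1}$$

The index $k$ is dropped when the variables are identically distributed.

The function $\ell_{k,g}^{*-1}$ is the inverse Legendre transform of $\ell_{k,g}$. It is concave and nondecreasing, takes values in $[0,1]$, and vanishes at 0.

The derivative $\ell_{k,g}''(t)$ is the variance of $g$ under the density $e^{tg-\ell_{k,g}(t)}$, which lies in $[e^{-2|t|},e^{|t|}]$. Integrating twice gives

$$\tfrac14b(-2|t|)\,\mu_k(g^2)\le\ell_{k,g}(t)\le b(|t|)\,\mu_k(g^2).\tag{2.2}$$

**Definition 2.2.** A *selection* is a random function $\varphi=\sum_ip_i(X)f_i$, where the sum is finite, $f_i\in\mathscr F$, and the $p_i$ are measurable and nonnegative with sum 1. Its *predictions* are the random functions

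$$\varphi_k:=\sum_i\mathbb E_{k-1}[p_i(X)]\,f_i,\qquad k=1,\dots,n.$$

The predictions form a martingale with values in $\operatorname{conv}\mathscr F$. Every selection satisfies $\mathbb E[S(\varphi)]\le m$.

**Definition 2.3.** An *allocation* of $x\ge0$ is a sequence of nonnegative random variables $x_1,\dots,x_n$ with $\sum_kx_k\le x$, where $x_k$ is a function of $X_1,\dots,X_{k-1}$. For a selection $\varphi$, let

$$D_\varphi^\pm(x):=\sup\ \mathbb E\sum_{k=1}^n\ell_{k,\pm\varphi_k}^{*-1}(x_k),\tag{2.3}$$

the supremum being over all allocations of $x$.

We use the following standard facts about entropy (see [2, Chapter 4] and [9]).

**Proposition 2.4.** *Let $\rho$ and $\pi$ be probability measures.*

*(i) For bounded $g$, $\rho(g)\le\log\pi(e^g)+H(\rho\mid\pi)$, with equality when $d\rho/d\pi$ is proportional to $e^g$.*

*(ii) If $\pi=\bigotimes_i\pi_i$ and $\rho$ has marginals $\rho_i$, then $\sum_iH(\rho_i\mid\pi_i)\le H(\rho\mid\pi)$.*

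*(iii) For every event $E$, $\rho(E)\log(1/\pi(E))\le H(\rho\mid\pi)+\log2$.*

We also need Sion's minimax theorem [18].

**Proposition 2.5.** *Let $A$ and $B$ be convex subsets of topological vector spaces, with $B$ compact. Let $G:A\times B\to\mathbb R$ be concave and upper semicontinuous in its first variable, and convex and lower semicontinuous in its second. Then $\sup_A\inf_BG=\inf_B\sup_AG$.*

## 3 Main results

The first two theorems require only the setting of (1.1): independent variables and a countable class of centered functions with values in $[-1,1]$.

**Theorem 3.1.** *For $t\ne0$, define*

$$\Psi(t):=\sup_\varphi\ \mathbb E\Big[S(\varphi)+\frac1t\sum_{k=1}^n\ell_{k,\varphi_k}(t)\Big],\tag{3.1}$$

*where $\varphi$ runs over all selections. Then*

$$-(1-e^{-2|t|})\,m\ \le\ \frac1t\log\mathbb E[e^{tZ}]-\Psi(t)\ \le\ (e^{2|t|}-1)\,m.$$

The next result identifies the inverse rate functions on the right and on the left.

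**Theorem 3.2.** *For $x\ge0$, define*

$$R_+(x):=\sup_\varphi\big\{\mathbb E[S(\varphi)]+D_\varphi^+(x)\big\},\qquad R_-(x):=\sup_\varphi\big\{\mathbb E[S(\varphi)]-D_\varphi^-(x)\big\}.\tag{3.2}$$

*Let $s>0$ and $0<\varepsilon\le1$, and set*

$$\delta:=(e^s-1)m+\frac{2x}s+1,\qquad x':=e^\varepsilon\Big(x+\frac{3+s}\varepsilon\log(6n)\Big).$$

*Then*

$$\mathbb P\big(Z>R_+(x')+\delta\big)\le e^{-x},\qquad\mathbb P\big(Z\ge R_+(x)-\delta\big)\ge e^{-x'},\tag{a}$$

$$\mathbb P\big(Z<R_-(x')-\delta\big)\le e^{-x},\qquad\mathbb P\big(Z\le R_-(x)+\delta\big)\ge e^{-x'}.\tag{b}$$

**Remark 3.3** (Size of the corrective terms). For $x>0$, the choice $s=\min(1,\sqrt{x/m})$ gives
$$\delta\le4\max(\sqrt{xm},x)+1.$$
If $x\gg\log n$, one can also choose $\varepsilon$ so that $x'\sim x$. Since $R_\pm(0)=m$, the theorem then identifies the deviations from the mean whenever they are large compared with $\delta$. It does not require them to be large compared with $m$.

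**Remark 3.4** (Reading the formulas). A selection pays the deficit $m-\mathbb E[S(\varphi)]$. On the right, it is rewarded for being predictable from the beginning of the sample. On the left, it is penalized for this. Each particular selection thus yields a lower bound for the right tail and an upper bound for the left tail. Since $D_\varphi^-$ is concave, $R_-$ is always convex.

We now ask when the classical rate function is the true one. In the moderate deviations bandwidth with $m=o(V)$, both $n\ell_{\mathscr F}(t)$ and the right-hand side of (1.2) are equivalent to $Vt^2/2$.

**Theorem 3.5.** *Let the $X_k$ have a common law $P$. Let $P$, $\mathscr F$ and $t>0$ depend on $n$ in such a way that*

$$t\to0,\qquad t^2V\to\infty,\qquad m/V\to0.$$

*The following statements are equivalent.*

*(i) $\log\mathbb E[e^{t(Z-m)}]\sim Vt^2/2$.*

*(ii) There are nonempty subclasses $\mathscr G\subset\mathscr F$, depending on $n$, such that*

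$$n\sup_{f,g\in\mathscr G}P\big((f-g)^2\big)=o(V),\qquad n\sup_{f\in\mathscr G}P(f^2)\sim V,\qquad\mathbb E\sup_{f\in\mathscr G}S(f)=m-o(tV).$$

Here $tV$ is the size of the deviation under study. Up to a negligible fraction of it, the expected supremum must already be reached in one small $L^2$ ball around a function of almost maximal variance. For related Gaussian results on the sharpness of concentration, see Ding, Eldan and Zhai [8] and Valettas [20].

**Example 3.6** (The corrective terms are necessary). Let $P$ give mass $1-p$ to 0 and mass $p/N$ to each of $1,\dots,N$, where $N\ge n$. Let $\mathscr F$ consist of the functions $\mathbb 1_B-P(B)$ with $B\subset\{1,\dots,N\}$ and $|B|=n$. Then
$$Z=\#\{k:X_k\ne0\}-n^2p/N.$$
Every $g\in\operatorname{conv}\mathscr F$ has $P(g^2)\le np/N$. By (2.2), $\Psi(t)$ and $R_\pm(x)$ therefore tend to $np$ as $N\to\infty$, whereas $Z$ converges to a binomial variable.

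Now let $n\to\infty$ with $np=m$ fixed. The difference in Theorem 3.1 tends to $m\,b(t)/t$, so the order $|t|m$ cannot be improved for $|t|\le1$. Taking instead $p=1/2$ and $\log n\ll x\ll n$ shows that the order $\sqrt{xm}$ is needed in Theorem 3.2.

**Example 3.7** (Martingales are necessary). Let $P$ be uniform on $\{-1,1\}^N$ and let $\mathscr F$ be the set of coordinates, with $1\ll\log N\ll n$. Then $m\sim\sqrt{2n\log N}$. Take $t=\lambda m/n$ with $\lambda>1$ fixed.

Selecting the coordinate that leads after $\lfloor un\rfloor$ observations gives the value $(\sqrt u+(1-u)\lambda/2+o(1))m$ in (3.1). For $u=\lambda^{-2}$, this equals
$$\Big(\frac\lambda2+\frac1{2\lambda}+o(1)\Big)m.$$
It matches the union bound $t^{-1}\log\mathbb E[e^{tZ}]\le t^{-1}\log N+nt/2$, so this selection is asymptotically optimal. A single function gives only $\lambda m/2$, and the upper bound (1.2) gives $(1+\lambda/2)m$, both to first order.

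## 4 About the rate functions

### 4.1 The large deviations bandwidth

If an error of size $m$ is acceptable, deterministic selections suffice.

**Proposition 4.1.** *Suppose that the $X_k$ are identically distributed. For every $x\ge0$,*

$$0\le R_+(nx)-n\sup_{f\in\mathscr F}\ell_f^{*-1}(x)\le m,\qquad0\le R_-(nx)+n\inf_{g\in\operatorname{conv}\mathscr F}\ell_{-g}^{*-1}(x)\le m.$$

Suppose that $m=o(n)$, the class being allowed to depend on $n$. Apply Theorem 3.2 at level $nx$, with $s\to\infty$ and $\varepsilon\to0$ slowly. Both corrective terms are then $o(n)$.

On the right one finds the rate function $\inf_f\ell_f^*$. It is the one derived in [12, Lemma 4.1] from Wu's large deviation principle [21], and it dominates the function $\ell_{\mathscr F}^*$ appearing in the inequality of [12]. On the left, the convex hull of the class enters.

### 4.2 The role of the variance of $Z$

The other extreme choice is the maximizer of $S$, which has no deficit. Its predictions are close relatives of the main martingale in the decomposition of [12]. This choice yields the following bounds.

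**Corollary 4.2.** *In the setting of (1.1), for every $t\ge0$,*

$$\log\mathbb E[e^{-t(Z-m)}]\le(\operatorname{Var}Z+6m)\,b(t),\tag{a}$$

$$\log\mathbb E[e^{t(Z-m)}]\ge\tfrac14(\operatorname{Var}Z-6m)\,b(-2t).\tag{b}$$

Inequality (a) improves on bounds involving $V$ when $\operatorname{Var}Z+m\ll V$. Its Gaussian counterpart is due to Paouris and Valettas [16], and to W.-K. Chen [6] for the Laplace transform.

## 5 Proofs

### 5.1 Proofs of Section 3

It suffices to prove Theorems 3.1 and 3.2 for finite classes. Indeed, along finite subclasses increasing to $\mathscr F$, the quantities $Z$, $m$, $\Psi(t)$ and $R_\pm(x)$ increase to their values for $\mathscr F$. Theorem 3.1 passes to the limit by bounded convergence. Theorem 3.2 does so by Fatou's lemma, because its upper bounds concern strict inequalities and its lower bounds concern weak ones. We therefore assume that $\mathscr F$ is finite.

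**Definition 5.1.** Fix $s>0$. We consider sequences of random probability measures $\nu_k=q_k\mu_k$, whose densities are jointly measurable and take values in $[e^{-s},e^s]$. The *cost* of such a sequence is the random variable
$$C:=\sum_{k=1}^nH(\nu_k\mid\mu_k).$$

A *control* is such a sequence $\nu$ in which $\nu_k$ is a function of $X_1,\dots,X_{k-1}$. It acts as a drift, through
$$Z^\nu:=\max_{f\in\mathscr F}\Big\{S(f)+\sum_{k=1}^n\nu_k(f)\Big\}.$$

A *tilt* is a sequence $Y=(Y_1,\dots,Y_n)$, adapted to some filtration $(\mathcal G_k)$, such that the conditional laws $\nu_k$ of $Y_k$ given $\mathcal G_{k-1}$ have the above form. It is *natural* if $\nu_k$ is a function of $Y_1,\dots,Y_{k-1}$.

We write $C(\nu)$ and $C(Y)$ for the respective costs. For a tilt, put $M:=\prod_kq_k(Y_k)$. Integrating successively over $Y_n,\dots,Y_1$ gives, for bounded measurable $\Phi$,

$$\mathbb E[\Phi(Y)/M]=\mathbb E[\Phi(X)],\qquad\mathbb E[\log M]=\mathbb E[C(Y)].\tag{5.1}$$

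Suppose that changing one coordinate changes $\Phi$ by at most $s$. Then a sequence $Y$ with density proportional to $e^\Phi$ with respect to $\bigotimes_k\mu_k$ is a natural tilt, and

$$M=e^{\Phi(Y)}/\mathbb E[e^{\Phi(X)}].\tag{5.2}$$

Indeed, $q_k$ is proportional to the integral of $e^\Phi$ over the last $n-k$ coordinates, so any two of its values have ratio at most $e^s$.

Below, $\theta$ denotes one of two convex nondecreasing penalties. The first is $\theta(h)=h/|t|$. The second is $\theta_x$, equal to 0 on $[0,x]$ and to $+\infty$ beyond.

**Proposition 5.2.** *Let $\eta:=(e^s-1)m$ and fix a sign $\pm$.*

*(i) For every control $\nu$, there is a tilt $Y$ such that*
$$\mathbb E[\pm Z(Y)-\theta(C(Y))]\ge\mathbb E[\pm Z^\nu-\theta(C(\nu))]-\eta.$$

*(ii) For every natural tilt $Y$, there is a control $\nu$ such that*
$$\mathbb E[\pm Z^\nu-\theta(C(\nu))]\ge\mathbb E[\pm Z(Y)-\theta(C(Y))]-\eta.$$

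*In (i) with the sign $+$, and in (ii) with the sign $-$, one may replace $\eta$ by $(1-e^{-s})m$.*

*Proof.* Put $\kappa=e^{-s}$. We use two couplings, each of which proves two of the four assertions. In both, $\mathcal G_k=\sigma(X_j,Y_j:j\le k)$.

**First coupling.** Suppose that $\nu_k$ is $\mathcal G_{k-1}$-measurable. At step $k$, draw $X_k$ from $\mu_k$ independently of the past. Then draw $Y_k$ from the probability measure
$$\kappa\delta_{X_k}+\nu_k-\kappa\mu_k.$$
The sequence $Y$ is a tilt with conditional laws $\nu_k$.

For each $k$, the vector $(X_k,\dots,X_n)$ is independent of $\mathcal G_{k-1}$. Hence $\bar\nu_k:=\mathbb E[\nu_k\mid X]$ depends only on $X_1,\dots,X_{k-1}$, so $\bar\nu$ is a control. Since $\mu_k(f)=0$,
$$\mathbb E[S_Y(f)\mid X]=\kappa S(f)+\sum_k\bar\nu_k(f).$$
Taking the maximum over $f$, and using the convexity of entropy, we obtain

$$Z^{\bar\nu}\le\mathbb E[Z(Y)\mid X]+(1-\kappa)Z,\qquad C(\bar\nu)\le\mathbb E[C(Y)\mid X].\tag{5.3}$$

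If $\nu$ is a given control, then $\bar\nu=\nu$ and $C(Y)=C(\nu)$. This proves (i) with the sign $+$.

If the $\nu_k$ are the kernels of a given natural tilt, then $Y$ has the law of that tilt. Now (5.3) and Jensen's inequality for $\theta$ prove (ii) with the sign $-$, for the control $\bar\nu$.

**Second coupling.** Let $Y$ be a natural tilt with kernels $\nu_k$. Given $Y$, draw the $X_k$ independently, with respective laws
$$\kappa\delta_{Y_k}+\mu_k-\kappa\nu_k.$$
The $k$-th of these laws depends only on $Y_1,\dots,Y_k$. Therefore the law of $(X_k,Y_k)$ given $\mathcal G_{k-1}$ is

$$\mu_k(du)\,\big[\kappa q_k(u)\,\delta_u(dv)+(1-\kappa q_k(u))\,\nu_k(dv)\big].\tag{5.4}$$

In particular, $X$ has law $\bigotimes_k\mu_k$. Moreover $\mathbb E[f(X_k)\mid Y]=\kappa(f(Y_k)-\nu_k(f))$, so that

$$S_Y(f)=e^s\,\mathbb E[S(f)\mid Y]+\sum_k\nu_k(f)\quad\text{for all }f\in\mathscr F.\tag{5.5}$$

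To prove (ii) with the sign $+$, we realize (5.4) by rejection sampling. Let $\omega$ consist of independent copies $(X_{k,i})_{i\ge1}$ of each $X_k$ and independent uniform variables $(U_{k,i})_{i\ge0}$ on $[0,1]$, all independent of $X$. Put $X_{k,0}=X_k$. Let $Y_k$ be the first $X_{k,i}$ with $U_{k,i}\le\kappa q_k(X_{k,i})$, and set $Y_k=X_k$ on the null event where there is none.

For fixed $\omega$, the measure $\nu_k$ is a function of $X_1,\dots,X_{k-1}$. This defines a control $\nu^\omega$, whose cost is $C(Y)$. By (5.5),
$$Z(Y)\le\mathbb E\big[Z^{\nu^\omega}+(e^s-1)Z\mid Y\big].$$
The required inequality thus holds on average over $\omega$, and hence for some $\omega$.

It remains to prove (i) with the sign $-$. Denote the given control by $\rho$. Define the kernels of a natural tilt recursively by
$$\nu_k(y_1,\dots,y_{k-1}):=\int\rho_k(u_1,\dots,u_{k-1})\prod_{j<k}(\kappa\delta_{y_j}+\mu_j-\kappa\nu_j)(du_j),$$
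where $\nu_j$ stands for $\nu_j(y_1,\dots,y_{j-1})$. Their densities lie in $[e^{-s},e^s]$. Apply the second coupling to this tilt. By construction, $\nu_k=\mathbb E[\rho_k\mid Y]$. Hence (5.5) and the convexity of entropy give
$$Z(Y)\le\mathbb E[Z^\rho+(e^s-1)Z\mid Y],\qquad C(Y)\le\mathbb E[C(\rho)\mid Y].$$
Jensen's inequality for $\theta$ completes the proof. $\square$

We next compute the values of the control problems
$$W_\pm(\theta):=\sup_\nu\mathbb E[\pm Z^\nu-\theta(C(\nu))].$$

**Lemma 5.3.** *(i) If $s=2|t|$, $\theta(h)=h/|t|$ and $\pm$ is the sign of $t$, then $W_\pm(\theta)=\pm\Psi(t)$.*

*(ii) For all $s>0$ and $x\ge0$, and for either sign,*
$$\pm R_\pm(x)-2x/s\le W_\pm(\theta_x)\le\pm R_\pm(x).$$

*Proof.* For a control $\nu$ and a selection $\varphi$, we have $\mathbb E[\nu_k(\varphi)]=\mathbb E[\nu_k(\varphi_k)]$. Selecting a maximizer in the definition of $Z^\nu$ shows that
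$$\mathbb E[Z^\nu]=\max_\varphi\mathbb E\Big[S(\varphi)+\sum_k\nu_k(\varphi_k)\Big].$$
We claim that

$$\pm W_\pm(\theta)=\sup_\varphi\Big\{\mathbb E[S(\varphi)]\pm\sup_\nu\mathbb E\Big[\sum_k\nu_k(\pm\varphi_k)-\theta(C(\nu))\Big]\Big\}.\tag{5.6}$$

For the sign $+$, this is an exchange of two suprema.

For the sign $-$, we apply Proposition 2.5. Identify a control with the element $(q_k)_k$ of the Hilbert space $\prod_kL^2(\mu_1\otimes\dots\otimes\mu_k)$. The controls with $\mathbb E[\theta(C)]<\infty$ form a bounded closed convex set, which is weakly compact. On this set $\mathbb E[\theta(C)]$ is convex and norm continuous, hence weakly lower semicontinuous. The rest of the payoff is affine and continuous in $(q_k)$, and also in the weights $(p_i)$ of $\varphi$, viewed in $L^2$. This proves (5.6).

In case (i), Proposition 2.4 (i) shows that the inner supremum in (5.6) equals $|t|^{-1}\mathbb E\sum_k\ell_{k,\varphi_k}(t)$. It is attained at the admissible densities $q_k=\exp(t\varphi_k-\ell_{k,\varphi_k}(t))$. This proves (i).

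For (ii), it suffices to show that the inner supremum lies between $D_\varphi^\pm(x)-2x/s$ and $D_\varphi^\pm(x)$. Write $g=\pm\varphi_k$. By Proposition 2.4 (i),
$$\nu_k(g)\le\ell_{k,g}^{*-1}\big(H(\nu_k\mid\mu_k)\big).$$
If $C(\nu)\le x$, these entropies form an allocation of $x$. This gives the upper bound.

Conversely, let $(x_k)$ be an allocation of $x$. The entropy of the density $e^{ug-\ell_{k,g}(u)}$ is continuous and nondecreasing in $u\ge0$. Let $t_k$ be the largest $u\in[0,s/2]$ at which it is at most $x_k$. Let $\nu_k$ be the corresponding measure and $h_k$ its entropy. Then $\nu$ is a control of cost at most $x$.

If $x_k>0$, then $t_k>0$, and either $h_k=x_k$ or $t_k=s/2$. Therefore
$$\nu_k(g)=\frac{\ell_{k,g}(t_k)+h_k}{t_k}\ge\ell_{k,g}^{*-1}(x_k)-\frac{2x_k}s.$$
If $x_k=0$, the same lower bound holds because $\nu_k(g)\ge0$. Summing over $k$ ends the proof. $\square$

*Proof of Theorem 3.1.* Take $s=2|t|$. By (5.1) and Jensen's inequality, every tilt satisfies
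$$\mathbb E[tZ(Y)-C(Y)]\le\log\mathbb E[e^{tZ}].$$
Changing one coordinate changes $Z$ by at most 2. By (5.2), equality therefore holds for the natural tilt with density proportional to $e^{tZ}$. Divide by $|t|$, and apply both parts of Proposition 5.2 with the sign of $t$. Lemma 5.3 (i) then gives the two stated bounds. $\square$

For the tails, we need to know that $\log M$ is close to the cost.

**Lemma 5.4.** *Let $Y$ be a tilt, $0<\varepsilon\le1$ and $\lambda:=\varepsilon/(2+s)$. For every $a>0$,*
$$\mathbb P\big(\log M>e^\varepsilon C(Y)+a/\lambda\big)\le e^{-a},\qquad\mathbb P\big(\log M<e^{-\varepsilon}C(Y)-a/\lambda\big)\le e^{-a}.$$

*Proof.* Let $q\in[e^{-s},e^s]$. Since $\lambda\le1/2$, we have $(1+\lambda)q^\lambda\le e^\varepsilon$ and $(1-\lambda)q^{-\lambda}\ge e^{-\varepsilon}$. It follows that
$$q^{1\pm\lambda}-1-(1\pm\lambda)(q-1)\le\pm\lambda e^{\pm\varepsilon}(q\log q-q+1).$$
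Indeed, both sides vanish with their first derivatives at $q=1$, and their second derivatives are ordered in the same way.

Integration with respect to $\mu_k$ gives
$$\nu_k(q_k^{\pm\lambda})\le\exp\big(\pm\lambda e^{\pm\varepsilon}H(\nu_k\mid\mu_k)\big).$$
By successive conditioning, $\mathbb E\exp\big(\pm\lambda(\log M-e^{\pm\varepsilon}C(Y))\big)\le1$. Markov's inequality concludes. $\square$

*Proof of Theorem 3.2.* Fix a sign. Put $a=\log(6n)$ and $\lambda=\varepsilon/(2+s)$. Then $\delta=\eta+2x/s+1$, and

$$x'\ge e^\varepsilon(x+a/\lambda),\qquad x'\ge e^\varepsilon x+a/\lambda+a.\tag{5.7}$$

**Upper bounds.** Suppose that $\mathbb P(\pm Z\ge z)\ge e^{-x}$. Let $Y$ be the natural tilt with density proportional to $\exp(-\frac s2(z\mp Z)_+)$. The normalizing constant is at least $e^{-x}$, so
$$\log M\le x-\frac s2\,(z\mp Z(Y))_+.$$
Since $\mathbb E[\log M]\ge0$, we get $\mathbb E[\pm Z(Y)]\ge z-2x/s$. Since $\log M\le x$, Lemma 5.4 and (5.7) give $\mathbb P(C(Y)>x')\le1/(6n)$.

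Replace the kernel $\nu_k$ by $\mu_k$ whenever $\sum_{j\le k}H(\nu_j\mid\mu_j)>x'$. This defines a natural tilt $\tilde Y$ of cost at most $x'$. The laws of $Y$ and $\tilde Y$ agree on the set of paths whose original cost is at most $x'$. As $|Z|\le n$,
$$\mathbb E[\pm Z(\tilde Y)]\ge z-2x/s-1/3.$$
Proposition 5.2 (ii) and Lemma 5.3 (ii) now give
$$\pm R_\pm(x')\ge W_\pm(\theta_{x'})\ge z-2x/s-1/3-\eta>z-\delta.$$
Our supposition therefore fails for $z=\pm R_\pm(x')+\delta$. This proves the first inequalities in (a) and (b).

**Lower bounds.** Put $z=\pm R_\pm(x)-\delta$. We may assume that $z>-n$, since otherwise $\pm Z\ge z$ always. By Lemma 5.3 (ii) and Proposition 5.2 (i), there is a tilt with $C(Y)\le x$ almost surely and $\mathbb E[\pm Z(Y)]\ge z+2/3$. Since $\pm Z(Y)-z\le2n$, we have $\mathbb P(\pm Z(Y)\ge z)\ge1/(3n)$.

By Lemma 5.4, with probability at least $1/(6n)$ we have both $\pm Z(Y)\ge z$ and $\log M\le e^\varepsilon x+a/\lambda$. Hence (5.1) and (5.7) give
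$$\mathbb P(\pm Z\ge z)=\mathbb E\big[M^{-1}\mathbb 1_{\{\pm Z(Y)\ge z\}}\big]\ge\exp(-e^\varepsilon x-a/\lambda-a)\ge e^{-x'}.\qquad\square$$

*Proof of Theorem 3.5.* The class is again countable. Let $\|\cdot\|$ be the norm of $L^2(P)$, and put $\sigma^2=V/n$. For a subclass $\mathscr G$, define $Z_{\mathscr G}$, $m_{\mathscr G}$ and $V_{\mathscr G}$ as in (1.1). Theorem 3.1 and (2.2) give, uniformly in $\mathscr G\subset\mathscr F$,

$$\log\mathbb E[e^{tZ_{\mathscr G}}]\le tm_{\mathscr G}+V_{\mathscr G}t^2/2+o(t^2V).\tag{5.8}$$

Assume (ii). Then $\|g\|\sim\sigma$ uniformly over $g\in\operatorname{conv}\mathscr G$. Selections from $\mathscr G$ can make $\mathbb E[S(\varphi)]$ arbitrarily close to $m_{\mathscr G}$. By (2.2), it follows that $\Psi(t)\ge m+tV/2-o(tV)$. Theorem 3.1, together with (5.8) for $\mathscr G=\mathscr F$, gives (i).

Assume now (i). We may replace $\mathscr F$ by a finite subclass for which $m$, $V$ and $\log\mathbb E[e^{tZ}]$ change by at most 1. Let $Y$ have density proportional to $e^{tZ}$, and let $f_Y$ be the first maximizer of $S_Y$ in a fixed ordering of $\mathscr F$. The sequence $Y$ is exchangeable, and $f_Y$ is a symmetric function of it. This symmetry is also the basis of [12, Lemma 5.5].

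**Step 1: a small part of the sample predicts $f_Y$.** Put $\gamma_k=\mathbb E[f_Y\mid Y_1,\dots,Y_k]$. Equation (5.5), with $s=2t$, gives
$$Z(Y)\le e^{2t}\,\mathbb E[Z\mid Y]+\sum_k\nu_k(f_Y).$$
Since $\mathbb E[\nu_k(f_Y)]=\mathbb E[\nu_k(\gamma_{k-1})]$, Proposition 2.4 (i) yields
$$\log\mathbb E[e^{tZ}]=\mathbb E[tZ(Y)-C(Y)]\le te^{2t}m+\sum_{k=0}^{n-1}\mathbb E[\ell_{\gamma_k}(t)].$$
By (i) and (2.2), there is a positive sequence $\alpha\to0$ such that
$$\sum_{k=0}^{n-1}\big(\sigma^2-\mathbb E\|\gamma_k\|^2\big)\le\alpha V.$$
The terms of this sum are nonnegative and nonincreasing. For $j=\lceil n\sqrt\alpha\,\rceil=o(n)$, we deduce
$$\mathbb E\|f_Y-\gamma_j\|^2\le\sigma^2-\mathbb E\|\gamma_j\|^2\le\sqrt\alpha\,\sigma^2.$$
With $r=\alpha^{1/8}\sigma$, it follows that $\mathbb P(\|f_Y-\gamma_j\|>r)\le\alpha^{1/4}$.

**Step 2: small parts of the sample have little entropy.** Let $H_k$ be the entropy of the law of $(Y_1,\dots,Y_k)$ relative to $P^{\otimes k}$. The function $L(u)=\log\mathbb E[e^{u(Z-m)}]$ is convex and nonnegative. By (5.8) applied at $2t$,
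$$H_n=tL'(t)-L(t)\le L(2t)=O(t^2V).$$
As in Csiszár [7], exchangeability and Proposition 2.4 (ii) give
$$H_{2j}\le H_n/\lfloor n/(2j)\rfloor=o(t^2V).$$

**Step 3: a deterministic ball.** Put $A=(Y_1,\dots,Y_j)$ and $B=(Y_{j+1},\dots,Y_{2j})$, and write $\gamma_j=\Gamma(A)$. Call $v\in\mathcal X^j$ good if
$$\mathbb P\big(\|f_Y-\Gamma(v)\|\le r\mid B=v\big)\ge1/2.$$
Let $E$ be the set of pairs $(u,v)$ such that $v$ is good and $\|\Gamma(u)-\Gamma(v)\|\le2r$. The pairs $(f_Y,A)$ and $(f_Y,B)$ have the same law. By Step 1, for large $n$,
$$\mathbb P((A,B)\in E)\ge1-4\alpha^{1/4}\ge1/2.$$

Let $\pi$ be the product of $P^{\otimes j}$ and the law of $B$. The entropy of the law of $(A,B)$ relative to $\pi$ equals $H_{2j}-H_j\le H_{2j}$. Proposition 2.4 (iii) gives $\pi(E)\ge e^{-2H_{2j}}/4$. By Fubini's theorem, some fixed $u$ satisfies $\mathbb P((u,B)\in E)\ge e^{-2H_{2j}}/4$.

Define $\mathscr G=\{f\in\mathscr F:\|f-\Gamma(u)\|\le3r\}$. By the definitions of $Y$ and $E$,
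$$\frac{\mathbb E[e^{tZ_{\mathscr G}}]}{\mathbb E[e^{tZ}]}\ge\mathbb P(f_Y\in\mathscr G)\ge\frac18e^{-2H_{2j}}.$$
Combining this with (i), (5.8), Step 2 and $t^2V\to\infty$, we find
$$t(m-m_{\mathscr G})+\frac{t^2}2(V-V_{\mathscr G})\le o(t^2V).$$
Both terms on the left are nonnegative, and $\mathscr G$ has diameter at most $6r=o(\sigma)$. This proves (ii). $\square$

### 5.2 Proofs of Section 4

In both proofs we may assume that $\mathscr F$ is finite, by passing to the limit along increasing finite subclasses.

*Proof of Proposition 4.1.* For a deterministic selection $g$, concavity gives $D_g^\pm(nx)=n\ell_{\pm g}^{*-1}(x)$. This proves both lower bounds. The upper bound for $R_-$ follows from $\mathbb E[S(\varphi)]\le m$ and the allocation $x_k=x$.

For any control of cost at most $nx$, Proposition 2.4 (i) and concavity give
$$Z^\nu\le Z+\max_f\sum_k\ell_f^{*-1}\big(H(\nu_k\mid\mu_k)\big)\le Z+n\max_f\ell_f^{*-1}(x).$$
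Apply Lemma 5.3 (ii) and let $s\to\infty$ to obtain the upper bound for $R_+$. $\square$

*Proof of Corollary 4.2.* Let $\varphi$ be the first maximizer of $S$. Put
$$\xi_k=\varphi_k(X_k),\qquad\Delta_k=\mathbb E_k[Z]-\mathbb E_{k-1}[Z],\qquad c_k=\mathbb E_{k-1}[\varphi(X_k)].$$
Then $\mathbb E_{k-1}[\xi_k]=0$ and $\sum_k\mathbb E[c_k]=m$. We use a variant of the decomposition in [12] to show that

$$\Big|\operatorname{Var}Z-\sum_k\mathbb E[\xi_k^2]\Big|\le2m.\tag{5.9}$$

Let $X'$ be obtained from $X$ by replacing $X_k$ with an independent copy $X_k'$, and let $\varphi'$ be the corresponding maximizer. Then
$$Z\ge Z(X')+\varphi'(X_k)-\varphi'(X_k').$$
Applying $\mathbb E_k$ shows that $r_k:=\Delta_k-\xi_k+c_k$ is nonnegative. Clearly $\mathbb E_{k-1}[r_k]=c_k$.

Let $Z^{(k)}$ be the supremum computed without $X_k$. Then $Z\le Z^{(k)}+1$, while the mean of $Z$ over $X_k$ is at least $Z^{(k)}$. Hence $\Delta_k\le1$. Now
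$$\mathbb E_{k-1}[\Delta_k^2-\xi_k^2]=\mathbb E_{k-1}[(\Delta_k+\xi_k)r_k]=2\,\mathbb E_{k-1}[\xi_kr_k]+\mathbb E_{k-1}[(r_k-c_k)^2].$$
The middle expression is at most $2c_k$, and the last is at least $-2c_k$. Taking expectations and summing over $k$ gives (5.9).

Insert $\varphi$ into the lower bound of Theorem 3.1, at $-t$ and at $t$. By (2.2) and (5.9),
$$\log\mathbb E[e^{-t(Z-m)}]\le(\operatorname{Var}Z+2m)\,b(t)+t(1-e^{-2t})m,$$
$$\log\mathbb E[e^{t(Z-m)}]\ge\tfrac14(\operatorname{Var}Z-2m)\,b(-2t)-t(1-e^{-2t})m.$$
The bound $t(1-e^{-2t})\le2t^2\le4b(t)$ gives (a). The inequality $(1+t)e^{-2t}\ge1-t$ is equivalent to $t(1-e^{-2t})\le b(-2t)$, which gives (b). $\square$
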